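# Limits of Adaptive Confidence Bounds under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, kernel mean matching (KMM) estimates the mean test output at a rate that adapts to the unknown regularity of the regression function. Its confidence bounds, due to Yu and Szepesvári, depend on that regularity and so cannot be computed. We determine how far any computable confidence interval can adapt. If the RKHS norm of the regression function is assumed to be at most $R$ and is in fact $R'$, the optimal length is governed by the geometric mean of $R$ and $R'$, and it stops improving once $R'$ falls below $n^{1/4}$. If the approximation error is assumed to decay with exponent $\theta$, a polynomial gain is possible exactly when $\theta<2$. For regression functions that in fact lie in the unit ball of the RKHS, the optimal length is then of order $n_{\rm tr}^{-3\theta/(8\theta+8)}+n_{\rm te}^{-1/2}$. Our upper and lower bounds agree up to constants in this case and up to a logarithmic factor in general.

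## 1. Introduction

A predictor is often used on a population other than the one it was trained on. Under *covariate shift* (Shimodaira, 2000), only the distribution of the inputs changes. Labeled training data and unlabeled test data then suffice to estimate the mean test output $\mathbb EY^{\rm te}$, for instance by kernel mean matching (Huang et al., 2007).

Yu & Szepesvári (2012) proved three confidence bounds for this estimator. With $n$ training points and at least as many test points, the error is $\mathcal O((1+\|m\|_{\mathcal H})/\sqrt n)$ if the regression function $m$ lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H$. It is $\mathcal O(n^{-\theta/(2\theta+4)})$ if $\mathcal H$ approximates $m$ at a polynomial rate indexed by $\theta$, and $\mathcal O(\log^{-s}n)$ if the approximation is logarithmic. They point out that KMM is adaptive, since it does not use $\theta$, and they remark that $\|m\|_{\mathcal H}$ could be estimated from the training sample.

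To report one of these bounds, however, the user must supply $\|m\|_{\mathcal H}$, $\theta$ or $s$. We therefore ask: if an interval must be valid under a cautious assumption, how short can it be when $m$ is more regular than assumed? We answer this in all three settings. In the summary below we omit an additive term $n_{\rm te}^{-1/2}$.

Suppose first that we assume $\|m\|_{\mathcal H}\le R$ while in fact $\|m\|_{\mathcal H}\le R'\le R$. Theorem 1 shows that, up to a factor $\sqrt{\log n}$ and for $R'$ polynomially smaller than $\sqrt n$, the optimal length is

$$\min\Big\{1,\ \frac R{\sqrt n},\ \sqrt{\frac{R\max\{R',n^{1/4}\}}{n}}\Big\}.$$

Thus an estimate of the norm cannot replace the prior bound, but it can remove up to half of the slack on the logarithmic scale. At simple regression functions, shrinking intervals exist exactly when $R=o(n^{3/4})$. The bound $R/\sqrt n$ is already vacuous at $R=\sqrt n$.

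Suppose next that we assume the exponent $\theta$ while the true exponent is $\theta'\ge\theta$. Theorem 2 shows that the optimal length is $n^{-\rho}$, where

$$\rho=\begin{cases}\dfrac{\theta}{2(\theta+2)}, & 2\le\theta\le\theta',\\[2mm] \dfrac{\theta(\theta'+1)}{2(\theta+1)(\theta'+2)}, & \theta\le\theta'<2,\\[2mm] \dfrac{3\theta}{8(\theta+1)}, & \theta<2\le\theta'.\end{cases}\tag{1}$$

This holds up to constants in the last case and up to a factor $(\log n)^\rho$ in the other two. For $\theta\ge2$, the exponent of Yu and Szepesvári cannot be improved even at a constant regression function. For $\theta<2$ and $\theta'>\theta$ it can be improved, though never to the exponent of the actual error of KMM. Under logarithmic approximation, Theorem 3 shows that no improvement is possible.

Like the bounds of Yu and Szepesvári, ours are uniform over bounded kernels and input distributions. The upper bounds come from one construction that works for every kernel. The lower bounds apply to every procedure, even one that knows the test input distribution.

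## 2. Preliminaries

We first state the problem and then review the closest earlier work.

### 2.1. Problem Setup

We observe $n=n_{\rm tr}$ i.i.d. training pairs $(X_i,Y_i)$ with input distribution $P$. Independently, we observe $n_{\rm te}$ i.i.d. test inputs $X_i^{\rm te}$ with distribution $Q$. We use the assumptions of Yu & Szepesvári (2012), with the kernel normalized.

**Assumption 1 (Covariate shift)** *Training and test data share the conditional law of $Y$ given $X$.*

**Assumption 2 (Bounded ratio)** *The derivative $\beta=\mathrm dQ/\mathrm dP$ exists and is at most $B$.*

**Assumption 3 (Compactness)** *The input space $\mathcal X$ is compact and metrizable, $Y\in[0,1]$, and the kernel $k$ is continuous with $k(x,x)\le1$.*

An *instance* is a space, a kernel and a pair of distributions satisfying these assumptions. The statistician knows $\mathcal X$, $k$ and $B$. The target is $\psi=\mathbb EY^{\rm te}=\int m\,\mathrm dQ$, where $m(x)=\mathbb E[Y|X=x]$.

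Write $\Phi(x)=k(x,\cdot)$, write $\|\cdot\|_p$ for the $L^p(P)$ norm when $p<\infty$, and write $\|\cdot\|_\infty$ for the supremum norm. The approximation error (Cucker & Zhou, 2007) is $\mathcal A_p(m,R)=\inf_{\|g\|_{\mathcal H}\le R}\|m-g\|_p$. The three settings correspond to three classes of instances:

$$\begin{aligned}\mathcal B_R&:\quad \|m\|_{\mathcal H}\le R,\\ \mathcal P_\theta&:\quad \mathcal A_2(m,R)\le R^{-\theta/2}\ \text{ for all }R\ge1,\\ \mathcal G_s&:\quad \mathcal A_\infty(m,R)\le(\log R)^{-s}\ \text{ for all }R>1.\end{aligned}$$

We put $\mathcal P_\infty=\mathcal B_1$.

Fix $B>1$ and $\delta\in(0,1/4]$. A data-dependent interval $I$ is *honest* on a class $\mathcal P$ if it contains $\psi$ with probability at least $1-\delta$ on every instance of $\mathcal P$. For $\mathcal P'\subseteq\mathcal P$, we study

$$\mathcal L(\mathcal P',\mathcal P)=\inf_{I\text{ honest on }\mathcal P}\ \sup_{\mathcal P'}\ \mathbb E|I|.$$

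This quantity is nondecreasing in both classes.

The constants in $\lesssim$, $\asymp$ and $\mathcal O(\cdot)$ depend only on $B$, $\delta$ and the fixed exponents $\theta,\theta',s,\alpha$. We take $n$ larger than a constant with the same dependence, while $n_{\rm te}\ge1$ is arbitrary.

### 2.2. A Fixed Interval?

Any error bound that is uniform over $\mathcal P$ gives an honest interval of fixed length. Lam et al. (2020) combine KMM with kernel regression and obtain, among other rates, $n^{-\theta/(2\theta+4)}+n_{\rm te}^{-1/2}$; we return to their work in Section 4.5. Kallus (2020) and Hirshberg et al. (2019) analyze penalized balancing weights. For inputs taking $N$ values, Zeng et al. (2024) prove the lower bound $N/(n\log n)$ for the closely related average treatment effect, and Tan & Syrgkanis (2026) report a matching estimator. These results concern the error of an estimate. They do not say whether the data can certify that the error is smaller than its worst case.

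### 2.3. An Adaptive Interval?

For linear functionals in Gaussian models, intervals that are honest on a symmetric convex class cannot shrink at a faster rate at its center (Low, 1997; Cai & Low, 2004). Armstrong & Kolesár (2021) apply this theory to treatment effects *conditionally on the inputs*, and conclude that smoothness constants must be specified in advance. Cai & Guo (2017) and Bradic et al. (2019) prove limits on adaptation in sparse models.

In contrast, $L^2$ confidence balls can adapt in part, because the squared error can be estimated (Li, 1989; Robins & van der Vaart, 2006; Robins et al., 2008). We borrow this idea. It is available because our coverage probability averages over the inputs, and Assumption 2 bounds the bias by an $L^2(P)$ norm. The difficulty is that, with an arbitrary kernel and unknown $P$, only a spectrally damped version of that norm can be estimated accurately. The damping leads to the exponents in (1), which to our knowledge are new in the last two cases.

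## 3. Motivation

Yu and Szepesvári motivate their problem by the ranking of classifiers. Take two classifiers trained on separate data, with losses $\ell_1,\ell_2\in[0,1]$, and treat $(1+\ell_1-\ell_2)/2$ as the output. An interval for $\psi$ that excludes $1/2$ certifies which classifier is better on the test population.

Suppose the regression function of this output lies in the unit ball of $\mathcal H$, but we are only willing to assume $\theta=1$. With enough test inputs, KMM has error $\mathcal O(n^{-1/2})$, while the bound we may report is $\mathcal O(n^{-1/6})$. One might hope to close this gap by estimating the regularity. By (1), the best honest interval has length of order $n^{-3/16}$. The data can close part of the gap, and the rest is unavoidable.

## 4. Theoretical Analysis

We construct an interval in Sections 4.1 and 4.2 and hard instances in Section 4.3. The three theorems follow in Section 4.4.

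### 4.1. The population version

We begin by showing that the RKHS norm of a gradient descent iterate controls its bias. Put

$$M=\lfloor n/5\rfloor,\qquad\gamma=\delta/15000,\qquad\nu=\gamma M.$$

Let $\iota:\mathcal H\to L^2(P)$ be the inclusion, so that $\iota^*f=\int f\,\Phi\,\mathrm dP$. The operators $T=\iota^*\iota$ and $\mathcal T=\iota\iota^*$ have spectrum in $[0,1]$. Define

$$g_0=0,\qquad g_{t+1}=g_t+\gamma\,\iota^*(m-\iota g_t),\qquad e_t=m-\iota g_t=(\mathrm{Id}-\gamma\mathcal T)^tm.$$

We need three numbers:

$$K=\langle m,(\mathrm{Id}+\nu\mathcal T)^{-1}m\rangle_{L^2(P)},\qquad S=\|g_M\|_{\mathcal H}^2,\qquad G=M+\sum_{t<M}\|g_t\|_4^4.$$

The first will control the error of our estimate. The other two have unbiased estimators.

**Lemma 1** *For every $R>0$,*

$$\sqrt K\le\mathcal A_2(m,R)+\sqrt{R\min\{R,\sqrt S\}/\nu}.\tag{2}$$

*Moreover, $\|g_t\|_2\le1$ and $\|g_t\|_\infty^2\le S$ for $t\le M$, and*

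$$\frac1M\sum_{t<M}\|e_t\|_2^2\le2K,\qquad S\le2\nu K,\qquad G\le3M+M^2K^2.\tag{3}$$

*Proof:* Let $\mu$ be the spectral measure of $\mathcal T$ at $m$, so that $K=\int(1+\nu u)^{-1}\mu(\mathrm du)$. Put

$$h(u)=\frac1M\sum_{t<M}(1-\gamma u)^t=\frac{1-(1-\gamma u)^M}{\nu u}.$$

Since $(1-\gamma u)^M\le(1+\nu u)^{-1}$, we have

$$\frac1{1+\nu u}\le h(u)\le\min\Big\{1,\frac1{\nu u}\Big\}\le\frac2{1+\nu u}.$$

From $g_t=\gamma\iota^*\sum_{j<t}e_j$ we get $\|g_t\|_{\mathcal H}^2=\gamma^2\int u\big(\sum_{j<t}(1-\gamma u)^j\big)^2\mathrm d\mu$. This is nondecreasing in $t$, so $\|g_t\|_\infty^2\le S$. It also gives

$$S=\nu^2\int uh^2\,\mathrm d\mu\le\nu\int h\,\mathrm d\mu\le2\nu K.$$

Similarly, $M^{-1}\sum_{t<M}\|e_t\|_2^2\le\int h\,\mathrm d\mu\le2K$ and $\|g_t\|_2\le\|m\|_2\le1$. The pointwise inequality $g_t^4=g_t^2(m-e_t)^2\le2g_t^2+2Se_t^2$ then gives $G\le3M+8\gamma M^2K^2$. This proves (3).

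For (2), let $e=(\mathrm{Id}+\nu\mathcal T)^{-1}m$. Then $\|e\|_2^2\le K$ and

$$\|\iota^*e\|_{\mathcal H}^2=\int\frac{u}{(1+\nu u)^2}\,\mathrm d\mu\le\min\{K/\nu,\ S/\nu^2\}.$$

For every $g\in\mathcal H$ we have $K=\langle m-\iota g,e\rangle+\langle g,\iota^*e\rangle_{\mathcal H}$. Therefore

$$K\le\mathcal A_2(m,R)\sqrt K+R\min\{\sqrt{K/\nu},\ \sqrt S/\nu\}.$$

Solving for $\sqrt K$ with each entry of the minimum proves (2). ∎

In particular,

$$\sqrt K\lesssim\omega(m):=\inf_{R>0}\big\{\mathcal A_2(m,R)+R/\sqrt n\big\}.\tag{4}$$

The quantity $\omega(m)$ is the trade-off that appears in the analysis of KMM.

### 4.2. The empirical version

Split the training sample into five blocks of size $M$. On each of the first four, run one pass of stochastic gradient descent:

$$f_0=0,\qquad f_{t+1}=f_t+\gamma\,(Y_{t+1}-f_t(X_{t+1}))\,\Phi(X_{t+1}).$$

Call the four independent runs $f^1,\dots,f^4$, and call the inputs of the fifth block $X'_0,\dots,X'_{M-1}$. Define

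$$\hat\psi=\frac1{n_{\rm te}M}\sum_{i=1}^{n_{\rm te}}\sum_{t<M}f_t^1(X_i^{\rm te}),\qquad\hat S=\langle f_M^1,f_M^2\rangle_{\mathcal H},\qquad\hat G=M+\sum_{t<M}\prod_{j=1}^4f_t^j(X'_t).$$

Since $\mathbb Ef_t=g_t$, the statistics $\hat S$ and $\hat G$ are unbiased for $S$ and $G$. We need $\hat G$ because $g_t$ can have tall spikes even though $m$ is bounded, and these inflate the variance of $\hat S$. The covariance recursion below is standard for constant step sizes (Bach & Moulines, 2013; Dieuleveut & Bach, 2016). Unbiased estimates of polynomial forms in an unknown covariance also appear in Kong & Valiant (2018).

Put $U=\mathrm{Id}-\gamma T$. Then

$$f_{t+1}-g_{t+1}=U(f_t-g_t)+\gamma\zeta_{t+1},\tag{5}$$

where $\zeta_{t+1}$ is $(Y_{t+1}-f_t(X_{t+1}))\Phi(X_{t+1})$ minus its conditional mean given the past. Let $\Sigma_t$ be the covariance operator of $f_t$, and put

$$v_t(x)=\operatorname{Var}f_t(x)=\langle\Phi(x),\Sigma_t\Phi(x)\rangle,\qquad w_t=1+g_t^2+v_t,\qquad W_t=\int w_t\,\Phi\otimes\Phi\,\mathrm dP.$$

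Given $X_{t+1}=x$, the residual has second moment at most $2w_t(x)$. Hence

$$\mathbb E\,\zeta_{t+1}\otimes\zeta_{t+1}\preceq2W_t,\qquad0\preceq\Sigma_{t+1}\preceq U\Sigma_tU+2\gamma^2W_t.\tag{6}$$

**Lemma 2** *For $t\le M$ we have $\|\Sigma_t\|\le4\gamma(1+S)$ and $\|w_t\|_\infty\le2(1+S)$. Moreover,*

$$\sum_{t<M}\|v_t\|_1\le M,\qquad\sum_{t<M}\|w_t\|_2^2\le4G,\qquad\sum_{t<M}\|v_t\|_2^2\le72\gamma^2G,\qquad\|\Sigma_M\|_{\rm HS}^2\le36\gamma^3G.$$

*Proof:* We use $U^2\preceq U$ throughout. If the bound on $\|\Sigma_t\|$ holds, then $w_t\le2(1+S)$ by Lemma 1, and (6) gives

$$\Sigma_{t+1}\preceq4\gamma(1+S)(U+\gamma T)=4\gamma(1+S)\,\mathrm{Id}.$$

The first two claims follow by induction.

Taking traces in (6) gives $\operatorname{tr}\Sigma_{t+1}\le\operatorname{tr}\Sigma_t-\gamma\|v_t\|_1+2\gamma^2(2+\|v_t\|_1)$. Summing, we obtain $\sum_{t<M}\|v_t\|_1\le4\gamma M/(1-2\gamma)\le M$.

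Next let $x_t^2=\operatorname{tr}(\Sigma_tT\Sigma_t)=\int\|\Sigma_t\Phi\|_{\mathcal H}^2\,\mathrm dP$, so that $\|v_t\|_2\le x_t$. We have

$$\|U\Sigma_tU\|_{\rm HS}^2\le\operatorname{tr}(\Sigma_tU^2\Sigma_t)\le\|\Sigma_t\|_{\rm HS}^2-\gamma x_t^2,\qquad\|W_t\|_{\rm HS}\le\|w_t\|_2.$$

By Cauchy–Schwarz and $UTU\preceq T$,

$$\langle U\Sigma_tU,W_t\rangle_{\rm HS}\le\int w_t\,\|\Sigma_tU\Phi\|_{\mathcal H}\,\mathrm dP\le\|w_t\|_2\,x_t.$$

The Hilbert–Schmidt norm is monotone on positive operators, so (6) yields

$$\|\Sigma_{t+1}\|_{\rm HS}^2-\|\Sigma_t\|_{\rm HS}^2\le-\gamma x_t^2+4\gamma^2x_t\|w_t\|_2+4\gamma^4\|w_t\|_2^2\le-\frac\gamma2x_t^2+9\gamma^3\|w_t\|_2^2.$$

Let $V=\sum_{t<M}\|w_t\|_2^2$. Summing gives $\|\Sigma_M\|_{\rm HS}^2\le9\gamma^3V$ and $\sum_{t<M}\|v_t\|_2^2\le18\gamma^2V$. Finally, $w_t^2\le3(1+g_t^4+v_t^2)$ gives $V\le3G+54\gamma^2V$, so $V\le4G$. ∎

**Lemma 3** $\ \mathbb E(\hat\psi-\psi)^2\le B\,(3K+4/M+2/n_{\rm te})$.

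*Proof:* Let $\bar f=M^{-1}\sum_{t<M}f_t^1$. The mean squared error is the sum of three terms.

The variance from the test sample is at most $B\,\mathbb E\|\bar f\|_2^2/n_{\rm te}\le2B/n_{\rm te}$, by Lemmas 1 and 2.

The squared bias is $\langle\beta,M^{-1}\sum_{t<M}e_t\rangle^2\le2BK$, by (3) and $\|\beta\|_2^2\le B$.

For the variance from the training sample, (5) gives

$$\int(\bar f-\mathbb E\bar f)\,\mathrm dQ=\frac1M\sum_{t=1}^{M-1}\langle b_t,\zeta_t\rangle_{\mathcal H},\qquad b_t=\gamma\sum_{j<M-t}U^j\iota^*\beta.$$

Here $\iota b_t=\beta-(\mathrm{Id}-\gamma\mathcal T)^{M-t}\beta$, so $\|b_t\|_2^2\le B$. The summands are uncorrelated. By (6), Lemma 2 and (3), the variance is at most $4B(1+S)/M\le4B/M+BK$. ∎

We can now bound the norm of $g_M$ from the data alone.

**Lemma 4** *Let $\bar S=2+2|\hat S|+|\hat G|^{1/2}$. On every instance, $S\le\bar S$ with probability at least $1-2\delta/3$, and $\mathbb E\bar S\lesssim\sqrt n+nK$.*

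*Proof:* Write $S_1=1+S$. By independence and Lemma 2,

$$\operatorname{Var}\hat S=2\langle g_M,\Sigma_Mg_M\rangle+\|\Sigma_M\|_{\rm HS}^2\le8\gamma S_1^2+36\gamma^3G.$$

Given the four runs, the summands of $\hat G$ are independent. Its expected conditional variance is therefore at most $\sum_t\int w_t^4\,\mathrm dP\le16S_1^2G$. For fixed $x$, the product $\prod_jf_t^j(x)$ has variance $(g_t^2+v_t)^4-g_t^8\le4v_tw_t^3$. By the inequalities of Minkowski and Hölder, the conditional mean of $\hat G$ has standard deviation at most

$$2\sum_{t<M}\int v_t^{1/2}w_t^{3/2}\,\mathrm dP\le2(72\gamma^2G)^{1/4}(4G)^{3/4}.$$

Hence $\operatorname{Var}\hat G\le16S_1^2G+272\gamma G^2$.

Put $q=\sqrt{3/\delta}$, so that $q^2\gamma=1/5000$. By Chebyshev's inequality, with probability at least $1-2\delta/3$ we have both

$$|\hat S-S|\le\frac{S_1}4+\frac{\sqrt G}{64q}\qquad\text{and}\qquad|\hat G-G|\le4qS_1\sqrt G+\frac G4.$$

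If $\sqrt G\le16qS_1$, the first inequality gives $S_1\le2+2\hat S$. Otherwise the second gives $G\le2\hat G$, and then $S_1\le\sqrt G/(16q)\le\hat G^{1/2}$. In both cases $S\le\bar S$.

Finally, $\mathbb E|\hat S|\lesssim S_1+\sqrt G$ and $\mathbb E|\hat G|\le M+\sum_t\|w_t\|_2^2\le5G$. The bound on $\mathbb E\bar S$ follows from (3). ∎

Suppose our prior knowledge is a function $\mathcal A:[1,\infty)\to[0,1]$ such that $\mathcal A_2(m,R)\le\mathcal A(R)$ for all $R\ge1$. We report

$$\hat I=\Big[\hat\psi\pm2\sqrt{3B/\delta}\,\big(\hat\omega+M^{-1/2}+n_{\rm te}^{-1/2}\big)\Big]\cap[0,1],\tag{7}$$

where

$$\hat\omega=\inf_{R\ge1}\Big\{\mathcal A(R)+\sqrt{R\min\{R,\bar S^{1/2}\}/\nu}\Big\}.$$

**Proposition 1** *The interval $\hat I$ is honest on the class of instances with $\mathcal A_2(m,\cdot)\le\mathcal A$. On every instance,*

$$\mathbb E|\hat I|\lesssim\inf_{R\ge1}\bigg\{\mathcal A(R)+\sqrt{\frac R{\sqrt n}\min\Big\{\frac R{\sqrt n},\ \omega(m)+n^{-1/4}\Big\}}\bigg\}+n_{\rm te}^{-1/2}.\tag{8}$$

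*Proof:* By Lemma 3, with probability at least $1-\delta/3$,

$$|\hat\psi-\psi|\le2\sqrt{3B/\delta}\,\big(\sqrt K+M^{-1/2}+n_{\rm te}^{-1/2}\big).$$

By Lemma 4 and (2), $\sqrt K\le\hat\omega$ with probability at least $1-2\delta/3$. This proves honesty.

For the length, fix $R$. Jensen's inequality, Lemma 4 and (4) give $\mathbb E\bar S^{1/2}\lesssim\sqrt n\,(n^{-1/4}+\omega(m))$. A second use of Jensen's inequality gives (8). The term $M^{-1/2}$ is absorbed because $R\ge1$. ∎

### 4.3. The hard instances

We use the standard argument with two priors. Suppose that $\psi\le\psi_0$ under a prior on $\mathcal P'$, that $\psi\ge\psi_0+\Delta$ under a prior on $\mathcal P$, and that the two marginal laws of the data are within total variation $1/4$. Under the first law, an honest interval meets $(-\infty,\psi_0]$ with probability at least $3/4$. It meets $[\psi_0+\Delta,\infty)$ with probability at least $1/2$. Hence

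$$\mathcal L(\mathcal P',\mathcal P)\ge\Delta/4.\tag{9}$$

Our instances have binary labels and

$$\mathcal X=\{0,\dots,N\},\qquad k(x,x')=\tfrac12(1+\mathbf 1\{x=x'\}).$$

This is the Gaussian kernel $e^{-\|x-x'\|^2}$ on the vertices of a regular simplex with squared edge length $\log2$. Writing $m(x)=(1+u_x)/2$, we have

$$\|m\|_{\mathcal H}^2\le\tfrac12\Big(1+\sum_xu_x^2\Big).\tag{10}$$

The dependence on the test sample needs only $N=1$. Take $u_0=0$, $u_1=1$, $P$ uniform, and $Q(1)$ equal to $1/2$ or $1/2+c/\sqrt{n_{\rm te}}$. The $\chi^2$ divergence per test point is $4c^2/n_{\rm te}$. For a small constant $c$, Assumption 2 holds and (9) gives

$$\mathcal L(\mathcal B_1,\mathcal B_1)\gtrsim n_{\rm te}^{-1/2}.\tag{11}$$

For the training sample, let $\mathcal C(a,\epsilon)$ consist of the instances of the above form, for any $N$, with

$$\max_x|u_x|\le a,\qquad\sum_xu_x^2\le a^2n/\epsilon.$$

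We will hide a signal of size $a$ in *light* points, each observed about $\epsilon$ times on average. Moment matching removes its first-order effect on the data (Wu & Yang, 2016; Zeng et al., 2024). Its second-order effect is concealed by *heavy* points, in one of two ways:

- Their label noise masks it, as in closeness testing (Batu et al., 2000; Valiant, 2011; Chan et al., 2014).
- A smaller signal on them imitates it, as in tolerant testing (Canonne et al., 2022).

Here these devices must work together while moving $\psi$ and respecting the bounds on $\beta$ and on the RKHS norm. Put

$$L=\lceil3\log n\rceil,\qquad\eta=\frac1{15L},\qquad Z=\{1,4,9,\dots,L^2\}\cup\{2,3,5\}.$$

**Lemma 5** *There are weights $(\ell_z)_{z\in Z}$ with $|\ell_z|\le Cz^{-3}$, for an absolute constant $C$, such that $\sum_z\ell_zp(z)=p(0)$ for every polynomial $p$ of degree at most $L+2$.*

*Proof:* Take the Lagrange weights $\ell_z=\prod_{z'\ne z}z'/(z'-z)$. For $z=j^2$,

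$$|\ell_z|=\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\cdot\frac{30}{|(z-2)(z-3)(z-5)|},$$

and the first factor is at most $2$. For $z\in\{2,3,5\}$, the absolute value is at most a constant times $\prod_{i\ge3}(1-5/i^2)^{-1}<\infty$. ∎

**Proposition 2** *Fix $\alpha>0$. Let $a\in(0,1]$ and $\epsilon\in[1/n,\eta]$, and suppose that either*

*(i) $b=0$ and $a^2\epsilon\le n^{-1/2}$, or*

*(ii) $b=a\sqrt{\epsilon/\eta}\le n^{-\alpha}$.*

*Then $\mathcal L(\mathcal C(b,\eta),\mathcal C(a,\epsilon))\gtrsim a$.*

*Proof:* Let $\kappa\in(0,1]$ be a small constant, chosen last. Put $N=\lfloor\kappa n/\epsilon\rfloor\le n^2$.

*The instances.* For $i=1,\dots,N$ we will draw i.i.d. pairs $(\lambda_i,y_i)$ with $\lambda_i\ge\epsilon$ and $|y_i|\le a\lambda_i$. Put $(\lambda_0,y_0)=(2n,0)$ and

$$u_i=\frac{y_i}{\lambda_i},\qquad P(i)=\frac{\lambda_i}{\sum_{j=0}^N\lambda_j}.$$

The test distribution is fixed: $Q(i)=\epsilon/(2n)$ for $i\ge1$, with the remaining mass at $0$. Since $Q(i)\le\lambda_i/(2n)$ for all $i$,

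$$\beta\le1+\frac1{2n}\sum_{i\ge1}\lambda_i,\qquad\psi=\frac12+\frac\epsilon{4n}\sum_{i\ge1}u_i.\tag{12}$$

*The priors.* We describe the law of one pair under a null prior and an alternative prior. Put $y=a\epsilon$, $s_z=\operatorname{sign}\ell_z$ and $\pi_z=c_1z|\ell_z|$, where $c_1$ is a small constant. For each $z\in Z$, with probability $\pi_z$, the point is light. Its pair is then

$$(\epsilon z,0)\ \text{ under the null},\qquad(\epsilon z,s_zy)\ \text{ under the alternative}.$$

In case (i), both priors give probability $\epsilon$ to the heavy pair $(1,0)$.

In case (ii), put $\tau=\epsilon/\eta\le1$ and $J=\lceil3/(2\alpha)\rceil$. Let $p_0,\dots,p_J$ be the Lagrange polynomials of the nodes $0,1/J,\dots,1$, and define

$$d_j=p_j(\tau)-p_j(0),\qquad\sigma_{z,z',j}=\pi_z\,\ell_{z'}\,d_j.$$

Then $\sum_jd_j=0$ and $\sum_j|d_j|\lesssim\tau$. The heavy pair

$$\big(\epsilon z+\eta z',\ \pm b\eta\sqrt{j/J}\big),$$

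with a fair random sign, has probability $\max\{\sigma_{z,z',j},0\}$ under the null and $\max\{-\sigma_{z,z',j},0\}$ under the alternative. The two totals are equal.

Choose $c_1$ so that $\sum\pi_z\le1/2$ and $\sum|\sigma_{z,z',j}|\le1/2$. In both cases, the remaining probability goes to $(\epsilon,0)$.

*Membership and separation.* Always $|u_i|\le b$ under the null and $|u_i|\le a$ under the alternative. In particular $\sum u_i^2\le a^2n/\epsilon$.

By Lemma 5, $\sum_zz\pi_z\lesssim1$ and $\sum_zz|\ell_z|\lesssim1$. Hence $\mathbb E\lambda_i\lesssim\epsilon$ under both priors. Under the null in case (ii), $\mathbb Eu_i^2\lesssim\tau b^2$. By Markov's inequality, outside an event of probability $\mathcal O(\kappa)$ we have $\beta\le B$ and, under the null, $\sum u_i^2\le b^2n/\eta$.

The mean of $u_i$ is $0$ under the null. Under the alternative it is

$$\sum_z\pi_zs_z\frac az=c_1a\sum_z\ell_z=c_1a.$$

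By Chebyshev's inequality, $N^{-1}\sum_{i\ge1}u_i$ is within $c_1a/3$ of its mean with probability $1-\mathcal O(1/N)$.

Condition each prior on these events. The conditioned priors are supported on $\mathcal C(b,\eta)$ and $\mathcal C(a,\epsilon)$ respectively. By (12), their values of $\psi$ are separated by at least $c_1\kappa a/24$. Conditioning changes the laws of the data by $\mathcal O(\kappa)+o(1)$ in total variation, so it remains to compare the unconditioned laws.

*Poisson counts.* Suppose that at each point $i$ we observe independent Poisson numbers of labels $1$ and $0$, with means $(\lambda_i+y_i)/2$ and $(\lambda_i-y_i)/2$. Point $0$ alone supplies at least $n$ observations, except with probability at most $2/n$. Given the total number, the observations in random order are i.i.d. training pairs. The test sample is independent and has the same law under both priors. Up to an error $4/n$, it therefore suffices to compare the counts. These are i.i.d. over $i=1,\dots,N$, with law $\Pi_0$ under the null and $\Pi_1$ under the alternative.

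Let $F(\lambda,y')\in\ell^1(\mathbb N_0^2)$ be the law of the two counts for the pair $(\lambda,y')$. Let $E_+,E_-$ be the two coordinate shifts, and let $\mathbf e$ be the unit mass at $(0,0)$. Then

$$F(\lambda,y')=e^{\lambda D_1+y'D_2}\mathbf e,\qquad D_1=\tfrac12(E_++E_-)-\mathrm{Id},\qquad D_2=\tfrac12(E_+-E_-).$$

These operators commute. They satisfy $\|D_1\|\le2$, $\|D_2\|\le1$, and $\|e^{\lambda D_1}\|=1$ for $\lambda\ge0$. For $0\le\lambda\le\eta L^2=L/15$,

$$\Big\|e^{\lambda D_1}-\sum_{j<L}\frac{(\lambda D_1)^j}{j!}\Big\|\le\sum_{j\ge L}\Big(\frac{2e}{15}\Big)^j\le2e^{-L}\le2n^{-3}.\tag{13}$$

The light points contribute $\Lambda_{\rm odd}+\Lambda_{\rm ev}$ to $\Pi_1-\Pi_0$, where

$$\Lambda_{\rm odd}=c_1\sum_zz\ell_z\,e^{\epsilon zD_1}\sinh(yD_2)\,\mathbf e,\qquad\Lambda_{\rm ev}=\sum_z\pi_z\,e^{\epsilon zD_1}(\cosh(yD_2)-\mathrm{Id})\,\mathbf e.$$

By Lemma 5, the weights $z\ell_z$ annihilate all polynomials of degree less than $L$. So (13) gives $\|\Lambda_{\rm odd}\|_{\ell^1}\lesssim n^{-3}$.

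*Case (i).* The measure $\Pi_0+\Lambda_{\rm ev}$ is a probability law: it results from replacing each $s_z$ by a fair sign. We bound its $\chi^2$ divergence from $\Pi_0$. Summing the Poisson probabilities gives

$$\sum_{\mathbb N_0^2}\frac{F(\lambda,y')F(\lambda,y'')}{F(\bar\lambda,0)}=\exp\frac{(\lambda-\bar\lambda)^2+y'y''}{\bar\lambda}.$$

Put $\bar\lambda_z=\max\{1,\epsilon z\}$. Then $\Pi_0\ge\epsilon\sum_z\pi_zF(\bar\lambda_z,0)$. Indeed, the heavy pair covers the terms with $\epsilon z\le1$, and the light pairs cover the others. By Cauchy–Schwarz over $z$,

$$\sum_{\mathbb N_0^2}\frac{\Lambda_{\rm ev}^2}{\Pi_0}\le\frac1\epsilon\sum_z\pi_z\,e^{(\epsilon z-\bar\lambda_z)^2/\bar\lambda_z}\Big(\cosh\frac{y^2}{\bar\lambda_z}-1\Big)\le\frac{y^4}\epsilon=a^4\epsilon^3.$$

Since $Na^4\epsilon^3\le\kappa$, the $N$-fold products have $\chi^2$ divergence at most $e^\kappa-1$. Restoring $\Lambda_{\rm odd}$, we get

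$$\mathrm{TV}(\Pi_0^{\otimes N},\Pi_1^{\otimes N})\le\sqrt{e^\kappa-1}+\mathcal O(1/n).$$

*Case (ii).* The heavy points contribute to $\Pi_0-\Pi_1$ the product

$$\Big(\sum_z\pi_ze^{\epsilon zD_1}\Big)\Big(\sum_{z'}\ell_{z'}e^{\eta z'D_1}\Big)\Big(\sum_jd_j\cosh\big(b\eta\sqrt{j/J}\,D_2\big)\Big)\mathbf e.$$

By Lemma 5 and (13), the second factor is $\mathrm{Id}+\mathcal O(n^{-3})$.

On $[0,1]$, the function $x\mapsto\cosh(b\eta\sqrt x\,D_2)$ is within $b^{2J}\le n^{-3}$ of its Taylor polynomial of degree $J$. For polynomials $p$ of that degree, $\sum_jd_jp(j/J)=p(\tau)-p(0)$. Since $b\eta\sqrt\tau=y$, the third factor is $\cosh(yD_2)-\mathrm{Id}+\mathcal O(n^{-3})$.

The product is therefore $\Lambda_{\rm ev}+\mathcal O(n^{-3})$. Hence $\|\Pi_1-\Pi_0\|_{\ell^1}\lesssim n^{-3}$, and the $N$-fold products are within $\mathcal O(1/n)$.

In both cases, for small $\kappa$ and then large $n$, the laws of the data under the conditioned priors are within $1/4$. Now apply (9). ∎

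### 4.4. The three settings

We begin with regression functions in the RKHS.

**Theorem 1** *Fix $\alpha>0$. Let $1\le R'\le R$ and $R'\le n^{1/2-\alpha}$, and put*

$$\varphi(x)=\min\Big\{1,\ \frac R{\sqrt x},\ \sqrt{\frac{RR'}x}+\frac{\sqrt R}{n^{3/8}}\Big\}.$$

*Then*

$$\varphi(n\log n)+n_{\rm te}^{-1/2}\ \lesssim\ \mathcal L(\mathcal B_{R'},\mathcal B_R)\ \lesssim\ \varphi(n)+n_{\rm te}^{-1/2}.$$

*In particular, if $R'\le n^{1/4}$ and $R\ge n^{1/4}\log n$, then*

$$\mathcal L(\mathcal B_{R'},\mathcal B_R)\asymp\min\{1,\sqrt R\,n^{-3/8}\}+n_{\rm te}^{-1/2}.$$

*Proof:* For the upper bound, let $\mathcal A$ equal $1$ below $R$ and $0$ from $R$ on. Use (8) with $\omega(m)\le R'/\sqrt n$, together with $|\hat I|\le1$.

For the lower bound, (11) gives the term in $n_{\rm te}$. Assume first that $R\le n^{3/4}$. Proposition 2(i) applies with

$$\epsilon=\min\{\eta,\ n^{1/4}/R\},\qquad a=R\sqrt{\epsilon/n}=\min\{R\sqrt{\eta/n},\ \sqrt R\,n^{-3/8}\}.$$

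With $R_*=\min\{R,\ n/(\eta R')\}\ge R'$, Proposition 2(ii) applies with

$$\epsilon=\eta R'/R_*,\qquad a=R_*\sqrt{\epsilon/n}=\min\{1,\sqrt{\eta RR'/n}\},\qquad b=R'\sqrt{\eta/n}.$$

In both cases, (10) gives $\mathcal C(a,\epsilon)\subseteq\mathcal B_R$ and $\mathcal C(b,\eta)\subseteq\mathcal B_{R'}$. The larger of the two values of $a$ is at least a constant times $\varphi(n\log n)$. At $R=n^{3/4}$ the first value is $1$, so monotonicity covers all larger $R$. ∎

Letting $R\to\infty$ shows that no estimate of $\|m\|_{\mathcal H}$ turns the parametric bound for KMM into a shrinking interval that is honest for all $m\in\mathcal H$, uniformly over kernels. Some prior bound is needed. A very loose one still helps, since it enters only through its square root.

**Theorem 2** *Let $0<\theta<\infty$ and $\theta\le\theta'\le\infty$, and define $\rho$ by (1). Then*

$$(n\log n)^{-\rho}+n_{\rm te}^{-1/2}\ \lesssim\ \mathcal L(\mathcal P_{\theta'},\mathcal P_\theta)\ \lesssim\ n^{-\rho}+n_{\rm te}^{-1/2}.$$

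*If $\theta<2\le\theta'$, then*

$$\mathcal L(\mathcal P_{\theta'},\mathcal P_\theta)\asymp n^{-\frac{3\theta}{8(\theta+1)}}+n_{\rm te}^{-1/2}.$$

*One interval, which does not depend on $\theta'$, attains all of the upper bounds.*

*Proof:* Put $r=\theta/(2\theta+4)$ and $r'=\theta'/(2\theta'+4)$, with $r'=1/2$ if $\theta'=\infty$. Let $\bar r=\min\{r',1/4\}$. If $\theta\ge2$ then $\rho=r$. Otherwise

$$\rho=\frac{r(1+2\bar r)}{1+2r}=\frac{\theta(1+2\bar r)}{4(\theta+1)}.$$

For the upper bound, use (7) with $\mathcal A(R)=R^{-\theta/2}$. On $\mathcal P_{\theta'}$, the radius $n^{1/(\theta'+2)}$ shows that $\omega(m)\le2n^{-r'}$. If $\theta\ge2$, take $R=n^{1/(\theta+2)}$ and the first entry of the minimum in (8). If $\theta<2$, the second entry gives the order

$$R^{-\theta/2}+R^{1/2}n^{-(1+2\bar r)/4},$$

and we take $R=n^{(1+2\bar r)/(2\theta+2)}$.

For the lower bound, we claim that $\mathcal C(a,\epsilon)\subseteq\mathcal P_\theta$ when $a=(\epsilon/n)^r$. Indeed, (10) gives $\|m\|_{\mathcal H}\le a\sqrt{n/\epsilon}=a^{-2/\theta}$. For $1\le R<a^{-2/\theta}$, the constant $1/2$ approximates $m$ within $a\le R^{-\theta/2}$. We apply Proposition 2 with this $a$ and the following choices of $\epsilon$.

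- If $\theta\ge2$, take $\epsilon=\eta$. Then $a^2\epsilon\le n^{-2r}\le n^{-1/2}$, so case (i) applies with $a=(\eta/n)^\rho$.
- If $\theta<2\le\theta'$, define $\epsilon$ by $(\epsilon/n)^{1+2r}=n^{-3/2}$. Then $\epsilon=n^{-(1-4r)/(2+4r)}\in[1/n,\eta]$ and $a^2\epsilon=n^{-1/2}$. Case (i) applies with $a=n^{-\rho}$.
- If $\theta'<2$, define $\epsilon$ by $(\epsilon/n)^{1+2r}=(\eta/n)^{1+2r'}$. Then $\epsilon\in[1/n,\eta]$. Case (ii) applies with $\alpha=r'$, $b=(\eta/n)^{r'}$ and $a=(\eta/n)^\rho$.

In the first two cases $\mathcal C(0,\eta)\subseteq\mathcal B_1\subseteq\mathcal P_{\theta'}$. In the third, the claim gives $\mathcal C(b,\eta)\subseteq\mathcal P_{\theta'}$. Combining with (11) completes the proof. ∎

The threshold $\theta=2$ has a simple source. On $\mathcal P_\theta$ we know in advance that $S\lesssim n^{1-2r}$, while the data resolve $S$ only down to $\sqrt n$. They add information exactly when $r<1/4$.

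**Theorem 3** *For every $s>0$,*

$$\mathcal L(\mathcal B_1,\mathcal G_s)\asymp\mathcal L(\mathcal G_s,\mathcal G_s)\asymp(\log n)^{-s}+n_{\rm te}^{-1/2}.$$

*Proof:* For the upper bound, use (8) with $\mathcal A(R)=\min\{1,(\log R)^{-s}\}$ and $R=n^{1/4}$. For the lower bound, use (11) and Proposition 2(i) with $a=(\log n)^{-s}$ and $\epsilon=n^{-1/2}$. Every instance of $\mathcal C(a,\epsilon)$ has $\|m\|_{\mathcal H}\le n$ and $\|m-1/2\|_\infty\le a$, so it belongs to $\mathcal G_s$. ∎

### 4.5. Discussion

*Centering at KMM.* One can keep KMM as the point estimate by adding $|\hat\psi_{\rm KMM}-\hat\psi|$ to the half-width in (7). The new interval contains $\hat I$, so it is honest. Suppose $n_{\rm te}\ge n$. By Lemma 3 and Theorems 1 and 2 of Yu & Szepesvári (2012), both estimates have expected error $\mathcal O(n^{-r'})$ on $\mathcal P_{\theta'}$. Since $r'\ge\rho$, the rate in Theorem 2 is unchanged.

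*A single kernel.* The hard domains grow with $n$, but one fixed kernel is almost as hard. On the compact space $\mathbb N_0\cup\{\infty\}$, let

$$k(x,x')=\tfrac12(1+\xi_x\mathbf 1\{x=x'\}),$$

where $1=\xi_0=\xi_1\ge\xi_2\ge\dots$ are positive and tend to $\xi_\infty=0$. This kernel is continuous, and (10) holds with $u_x^2/\xi_x$ in place of $u_x^2$. In Proposition 2, replace each label by a fair coin with probability $1-\sqrt{\xi_N}$. This multiplies $u$ by $\sqrt{\xi_N}$, restores the norm bounds, and cannot increase total variation. All our lower bounds thus hold for this kernel up to the factor $\sqrt{\xi_{n^2}}$, which may vanish arbitrarily slowly. Extra assumptions, such as fast eigenvalue decay, may allow shorter intervals.

*The case $\theta'=\theta$.* Here Theorem 2 is an ordinary minimax bound, close to a rescaling of the bound of Zeng et al. (2024). Lam et al. (2020, Theorem 1) state the faster rate $n^{-\theta/(2\theta+2)}$ for $m\in\operatorname{Range}(\mathcal T^r)$ and $n_{\rm te}\ge n$. That rate cannot hold with a constant depending only on $B$, $\delta$, $\theta$ and a bound on $\|\mathcal T^{-r}m\|_2$. To see this, take $\theta_1$ slightly larger than $\theta$. The first entry of (2) is valid for every $\nu\ge1$, and on $\mathcal P_{\theta_1}$ it gives $\mu([0,1/\nu])\le8\nu^{-\theta_1/(\theta_1+2)}$. So $\|\mathcal T^{-r}m\|_2$ is bounded on that class, and a uniform constant would contradict Theorem 2 for $\mathcal L(\mathcal P_{\theta_1},\mathcal P_{\theta_1})$.

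## 5. Conclusion

We have determined how much of the adaptivity of KMM can be passed on to a computable confidence interval. A prior bound on the RKHS norm can be replaced by its geometric mean with the true norm, where the latter is floored at $n^{1/4}$. The polynomial bound admits a polynomial improvement at more regular functions exactly when $\theta<2$, with the exponent (1). The logarithmic bound admits no improvement.

A factor of at most $\sqrt{\log n}$ remains between our bounds in the first two cases of (1) and in part of Theorem 1. We have not optimized the constants or the dependence on $B$ and $\delta$, and a practical version of (7) would need sharper ones.
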